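# Self-trained network classifier for a dense two-class network: A sharp threshold between recovery and collapse

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes rule classifies a new node from its links to $n$ labelled nodes. Nodes keep arriving, however, and the rule is cheap to refit. We ask what happens when each prediction is kept as a label and the rule is refitted after every arrival. We consider two equally likely classes, no nodal predictors, and link probabilities that differ from a fixed $p\in(0,1)$ by order $n^{-\gamma}$, where $1/2<\gamma<1$. The first prediction is then asymptotically a coin toss. We show that the outcome changes at $\gamma^*=1/2+3\pi/32\approx0.7945$. Below $\gamma^*$, with probability tending to one, every node after the first $n^{2\gamma+o(1)}$ is classified correctly. Above $\gamma^*$, the rule collapses onto one class, and its error rate tends to $1/2$ on every sufficiently long polynomial horizon. The exponent of the collapse time is determined. Halving the weight of the log-prior gives recovery for all $1/2<\gamma<1$.

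**Keywords** classification EM, naive Bayes, phase transition, self-training, stochastic block model

**MSC(2020)** 62H30, 91D30, 60F05

## 1 Introduction

The network-based naive Bayes (NNB) model of Huang et al. [8] is a simple tool for classifying the users of a social network. It combines nodal predictors with a directed stochastic block model, and all its estimators are ratios of counts. Huang et al. give conditions under which a rule trained on $n$ labelled nodes classifies the $(n+1)$-th node consistently. They call the version without predictors the network classifier (NC). In their Sina Weibo example, NC performs almost as well as the full rule.

A real network does not stop at node $n+1$. Later nodes link mostly to users whose classes were never observed. The obvious remedy is to treat each prediction as a label and update the counts. This is a form of self-training (see [10, 12]). It gives the rule more and more links to use, but it also refits the rule to its own errors. Can a classifier that starts no better than chance teach itself to be perfect in this way?

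The recursion itself is known. It is a seeded, one-pass form of the online classification EM algorithm of Zanghi et al. [15] (see also [5]), whose accuracy on networks has been studied by simulation [16]. The closest theory falls into two groups.

The first group treats rules that are not refitted by likelihood. Condon and Karp [6] showed that greedy sequential assignment amplifies a small correlation with a planted partition. Their rule keeps the two parts equal by construction. Stanton [11] used urn processes to show that assignment by raw link counts places almost all of an Erdős–Rényi graph in one part. Streaming spectral and belief propagation methods are analyzed in [13, 14].

The second group treats feedback through estimated parameters. For independent data, classification likelihood estimates are asymptotically biased [4], and a prior estimated from a receiver's own decisions can run away to zero or one [7]. For sparse block models, Kawamoto [9] derived by statistical physics methods a threshold at which batch EM fails because it must learn the parameters. To our knowledge, no threshold has been proved for the sequential rule with all parameters refitted.

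We prove such a threshold for NC in a dense symmetric two-class network with signal of order $n^{-\gamma}$, $1/2<\gamma<1$. Self-training succeeds when $\gamma<1/2+3\pi/32$. When $\gamma>1/2+3\pi/32$, it collapses onto one class and stays there on every polynomial horizon. The constant comes from an interaction that fixed rules do not have: the refitted link probabilities describe communities made of noise, and these make equal class sizes unstable. The same analysis shows that shrinking the log-prior prevents the collapse.

Section 2 defines the procedure and states the theorems. Section 3 evaluates the exponents, and Section 4 lists open problems. The proofs occupy the appendices.

## 2 Methodology

### 2.1 A growing network

Nodes $1,2,\ldots$ arrive in order. Node $i$ has class $Y_i\in\{-1,+1\}$, and $a_{ij}=1$ if node $i$ follows node $j$. When a node arrives, its links to and from all earlier nodes are observed. Only the classes $Y_1,\ldots,Y_n$ are ever revealed. We assume the following.

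(C1) The $Y_i$ are independent and uniform on $\{-1,+1\}$. Given the classes, the $a_{ij}$ ($i\ne j$) are independent Bernoulli variables with
$$\mathrm P(a_{ij}=1\mid Y_i,Y_j)=p+s\varepsilon Y_iY_j,\qquad s=\sqrt{p(1-p)}.$$

(C2) The signal is $\varepsilon=\nu n^{-\gamma}$. The constants $p\in(0,1)$, $\nu>0$ and $\gamma\in(1/2,1)$ are fixed as $n\to\infty$.

Two benchmarks follow directly. Given the classes of $t$ nodes, the Kullback–Leibler divergence between the two possible laws of a new node's links with them is $O(t\varepsilon^2)$. Since $n\varepsilon^2\to0$, the accuracy of the original NC rule tends to $1/2$. Moreover, an oracle that knows the parameters and all earlier classes still errs with probability bounded away from zero while $t\le\varepsilon^{-2}$.

The restriction $\gamma<1$ means that the training network estimates $\varepsilon$ with vanishing relative error.

### 2.2 Classification rule

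Put $\hat Y_i=Y_i$ for $i\le n$. At time $t\ge n$, let $N_k=N_k(t)$ be the number of nodes $i\le t$ with $\hat Y_i=k$, and let $\hat\alpha_k=N_k/t$. Let $\hat\pi_{kl}$ be the average of $a_{ij}$ over distinct $i,j\le t$ with $\hat Y_i=k$ and $\hat Y_j=l$. For the next node, define
$$U_l=\sum_{i\le t}I(\hat Y_i=l)a_{i,t+1},\qquad V_l=\sum_{i\le t}I(\hat Y_i=l)a_{t+1,i}.$$
For a fixed weight $w\in[0,1]$, the self-trained rule takes $\hat Y_{t+1}$ to be the class $k$ that maximizes
$$Q_k=w\log\hat\alpha_k+\sum_{l=\pm1}\big\{U_l\log\hat\pi_{lk}+(N_l-U_l)\log(1-\hat\pi_{lk})+V_l\log\hat\pi_{kl}+(N_l-V_l)\log(1-\hat\pi_{kl})\big\}.\tag{2.1}$$
If the scores are tied or undefined, set $\hat Y_{t+1}=+1$. Labels are never revised. With $w=1$, this is exactly the NC rule [8, (3.2)], applied to the working labels.

### 2.3 Theoretical properties

Without subscripts, $\pi$ denotes the constant $3.14159\ldots$. Define
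$$\lambda_w=\frac{3w}{4}+\frac{8}{3\pi}-1,\qquad \gamma^*=\frac12+\frac{3\pi}{32},\qquad \beta=\frac{32+6\pi(1-\gamma)}{32-3\pi}.$$

**Theorem 2.1.** *Assume* (C1) *and* (C2). *If $w\in[0,1]$ and $\gamma<1/2+(1+4\lambda_w)^{-1}$, then, as $n\to\infty$,*
$$\mathrm P\big(\hat Y_i=Y_i\ \text{for all}\ i>\varepsilon^{-2}\log^3n\big)\to1.$$
*For $w=1$ the condition is $\gamma<\gamma^*$. For $w\le5/3-32/(9\pi)\approx0.535$ it holds for every $\gamma\in(1/2,1)$.*

Thus the errors stop for good, within a polylogarithmic factor of the time that the oracle needs. The next theorem shows that $\gamma^*$ cannot be improved for the unmodified rule.

**Theorem 2.2.** *Assume* (C1) *and* (C2), *with $w=1$ and $\gamma^*<\gamma<1$, so that $1<\beta<2\gamma$. Fix $\eta\in(0,\beta-1)$ and $A>\beta+\eta$. Then, as $n\to\infty$:*

(i) *$\max_{n\le t\le n^{\beta-\eta}}|N_+(t)/t-1/2|\to0$ in probability;*

(ii) *with probability tending to one, one of the two labels is given to at most $n^{\beta+\eta}$ of the first $n^A$ nodes.*

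*Consequently, for every fixed $A>\beta$, the proportion of errors among the first $n^A$ nodes tends to $1/2$ in probability.*

The exponent $A$ can be arbitrarily large. The failure therefore lasts long after time $n^{2\gamma}$, when the network becomes informative.

**Remark 2.1.** The constants have the following informal explanation. Let $h$ be the fitted value of $\varepsilon$ multiplied by $\sqrt t$, and let $b=\hat\alpha_+-\hat\alpha_-$.

Each node joins the class to which it happens to be better linked. Noise alone therefore raises $h$ from $\varepsilon\sqrt n$ to $4/(3\sqrt\pi)$. This is the greedy calculation of Aizenman et al. [1] for the Sherrington–Kirkpatrick model. During the rise, $b$ is amplified from $n^{-1/2}$ to $n^{\gamma/2-3/4}$.

Afterwards, $b$ scales as $t^{\lambda_w}$. In this exponent, $3w/4$ comes from the prior, $8/(3\pi)$ from the refitted link probabilities, and $-1$ from averaging. For $w=1$, the imbalance reaches order one at time $n^\beta$, whereas the true signal takes over near time $n^{2\gamma}$. These times coincide at $\gamma=\gamma^*$.

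## 3 Numerical illustration

Table 1 evaluates the exponents in the two theorems. Its entries are asymptotic conclusions, not simulation results.

**Table 1** Time exponents and limiting behavior

| $\gamma$ | Signal exponent $2\gamma$ | Instability exponent $\beta$ | $w=1$ | $w=1/2$ |
|---|---|---|---|---|
| 0.60 | 1.200 | 1.751 | recovery | recovery |
| 0.75 | 1.500 | 1.626 | recovery | recovery |
| 0.80 | 1.600 | 1.584 | collapse | recovery |
| 0.95 | 1.900 | 1.459 | collapse | recovery |

The results can also be read as labelling costs for a given signal $\varepsilon$. The original rule needs $n\gg\varepsilon^{-2}$ labels. For self-training, the critical number is $\varepsilon^{-32/(16+3\pi)}\approx\varepsilon^{-1.259}$. With $w=1/2$, it suffices to have $\varepsilon^{-a}$ labels for any fixed $a\in(1,2)$.

## 4 Concluding remarks

Under (C1) and (C2), self-training can turn an uninformative network classifier into one that stops making errors. For the unmodified rule, the boundary is $\gamma^*$.

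Several questions remain open. First, we have not treated $\gamma=\gamma^*$ or $\gamma\ge1$. Second, Theorem 2.2 does not exclude recovery after a superpolynomial time. Third, for $w<1$ we prove only that the condition of Theorem 2.1 is sufficient. Finally, sparse networks, more than two classes and nodal predictors all change the feedback and may have other critical exponents.

## Appendix A Detailed derivation of the score

Write $L=\log n$, $T=\lceil\varepsilon^{-2}\rceil$ and $T_1=\lfloor\varepsilon^{-2}L^3\rfloor$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $t$. The symbol $\tilde O(x)$ means $O(L^Cx)$, and "whp" means with probability tending to one. All estimates are for large $n$ and are uniform in $t$ over the stated range.

Let $\mathcal F_t$ be generated by the classes and links of the first $t$ nodes. Write $\mathrm E_t$ and $\mathrm P_t$ for conditioning on $\mathcal F_t$, and $\Delta\Xi_t=\Xi_{t+1}-\Xi_t$. We often omit the subscript $t$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\operatorname{erf}(y)=2\Phi(\sqrt2y)-1$.

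Put $x_{ij}=(a_{ij}-p)/s$ for $i\ne j$, and $x_{ii}=0$. With all indices at most $t$, define
$$M=\sum_iY_i,\qquad B=\sum_i\hat Y_i,\qquad S=\sum_iY_i\hat Y_i,$$
$$G=\sum_{i,j}x_{ij},\qquad R=\sum_{i,j}\hat Y_ix_{ij},\qquad R'=\sum_{i,j}\hat Y_jx_{ij},\qquad H=\sum_{i,j}\hat Y_i\hat Y_jx_{ij}.$$
Normalize them as
$$b=B/t,\qquad y=\varepsilon S/\sqrt t,\qquad (g,r,r',h)=t^{-3/2}(G,R,R',H).$$
The links of the next node enter through the vector
$$Z=t^{-1/2}\sum_{j\le t}\big(x_{t+1,j},\ x_{j,t+1},\ \hat Y_jx_{t+1,j},\ \hat Y_jx_{j,t+1}\big)^{\mathrm T}.$$
Indeed, $\Delta B=\hat Y_{t+1}$, $\Delta S=Y_{t+1}\hat Y_{t+1}$, and
$$\Delta R=\sqrt t(\hat Y_{t+1}Z_1+Z_4),\quad \Delta R'=\sqrt t(\hat Y_{t+1}Z_2+Z_3),\quad \Delta H=\sqrt t\,\hat Y_{t+1}(Z_3+Z_4).\tag{A.1}$$

By (2.1), we have exactly $(Q_+-Q_-)/2=\xi_0+\xi^{\mathrm T}Z$, where $\xi_0$ and $\xi=(\xi_1,\ldots,\xi_4)^{\mathrm T}$ are $\mathcal F_t$-measurable. Let $\Sigma$ be the symmetric $4\times4$ matrix with unit diagonal, $\Sigma_{13}=\Sigma_{24}=b$, and all other entries above the diagonal zero. Its eigenvalues are $1\pm b$. Put $v=(\xi^{\mathrm T}\Sigma\xi)^{1/2}$.

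**Lemma A.1.** *Fix $\delta>0$. Suppose that $t\ge n$, $|b|\le1-\delta$, $t^{-1/2}\le h=\tilde O(1)$ and $|g|+|r|+|r'|\le h/2$. Then $v\asymp\|\xi\|\asymp h$, and*
$$\Sigma\xi=\frac{(r-bg,\ r'-bg,\ h-br',\ h-br)^{\mathrm T}}{1-b^2}+\tilde O(ht^{-1/2}),\tag{A.2}$$
$$\xi_0=w\operatorname{artanh}b+bv^2-(g,g,r',r)\xi+\tilde O(ht^{-1/2}).\tag{A.3}$$

*Proof.* Consider one link with standardized value $x$. Its log-likelihood ratio for success probability $p+su$ against $p$ is $\log(1+ux)$. Since $x$ takes two values, this is affine in $x$:
$$\log(1+ux)=\{u+O(u^2)\}x-\{u^2/2+O(|u|^3)\}.\tag{A.4}$$
The sum of $x_{ij}$ over the working block $(k,l)$ is $t^{3/2}(g+kr+lr'+klh)/4$. Hence
$$\frac{\sqrt t(\hat\pi_{kl}-p)}{s}=\theta_{kl}\{1+O(t^{-1})\},\qquad\theta_{kl}=\frac{g+kr+lr'+klh}{(1+kb)(1+lb)}=O(h).$$
Direct calculation gives
$$d_l:=\frac{\theta_{+l}-\theta_{-l}}2=\frac{r-bg+l(h-br')}{(1-b^2)(1+lb)},\qquad\frac{\theta_{+l}+\theta_{-l}}2=\frac{g+lr'}{1+lb}-bd_l.$$
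The standardized outgoing links to working class $l$ sum to $\sqrt t(Z_1+lZ_3)/2$. By (A.4), the outgoing links therefore contribute
$$\sum_l\frac{d_l(Z_1+lZ_3)}2-\sum_l\frac{d_l(g+lr')}2+b\sum_l\hat\alpha_ld_l^2$$
to $(Q_+-Q_-)/2$, up to errors $\tilde O(ht^{-1/2})$ in each coefficient.

To this accuracy, $d_l=\xi_1+l\xi_3$. It follows that
$$(\Sigma\xi)_1=\sum_l\hat\alpha_ld_l,\qquad(\Sigma\xi)_3=\sum_ll\hat\alpha_ld_l,\qquad\sum_l\hat\alpha_ld_l^2=\xi_1^2+2b\xi_1\xi_3+\xi_3^2.$$
The incoming links give the same formulas for $\xi_2,\xi_4$, with $r$ and $r'$ exchanged. The prior contributes $w\operatorname{artanh}b$. This proves (A.2) and (A.3), and (A.2) implies $v\asymp\|\xi\|\asymp h$. □

## Appendix B Technical lemmas

Call a time $t\ge n$ *regular* if the following hold.

- Each class contains at least $n/3$ of the first $n$ nodes.
- $|M|\le\sqrt t\log t$ and $|G|\le t\log^2t$.
- For every $\mathcal V\subset\{1,\ldots,t\}$ of size $1\le N\le t/2$, and all $\mathcal I,\mathcal J\in\{\mathcal V,\mathcal V^c\}$,
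$$\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J,\,i\ne j}(x_{ij}-\varepsilon Y_iY_j)\Big|\le C_p\sqrt{|\mathcal I||\mathcal J|N\log(et/N)}.\tag{B.1}$$

Here $C_p$ is a sufficiently large constant depending on $p$.

**Lemma B.1.** *At a regular time, $h\le C+|y|$. Whp, every $t\ge n$ is regular and $|R_n|+|R_n'|+|H_n-\varepsilon n^2|\le nL$. Moreover, for any given deterministic weights $\omega_u$, whp*
$$\Big|\sum_{u=t'}^{t-1}\omega_u(\Delta\Xi_u-\mathrm E_u\Delta\Xi_u)\Big|\le L^3\Big(\sum_{u=t'}^{t-1}\omega_u^2u^j\Big)^{1/2}\quad\text{for all }n\le t'<t\le T_1.\tag{B.2}$$
*Here $j=0$ for $\Xi\in\{B,S\}$, and $j=1$ for $\Xi\in\{R,R',H\}$.*

*Proof.* Applying (B.1) to the smaller working class gives $H=\varepsilon(S^2-t)+O(t^{3/2})$. Since $|S|\le t$, we get $h\le C+|y|$.

There are at most $(et/N)^N$ sets of size $N$. By Hoeffding's inequality, (B.1) fails at time $t$ with probability at most $8\sum_N(et/N)^{-3N}=O(t^{-2})$. The other regularity conditions and the initial bounds also follow from Hoeffding's inequality. For these, note that given the classes, $G$ has mean $\varepsilon(M^2-t)$, both $R_n$ and $R_n'$ have mean $\varepsilon(n-1)M_n$, and $H_n$ has mean $\varepsilon n(n-1)$.

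Given $\mathcal F_u$ with $u\le T_1$, each $Z_i$ has sub-Gaussian norm $O(1+\varepsilon\sqrt u)=O(L^{3/2})$. By (A.1) and the sub-Gaussian Azuma inequality, (B.2) fails with probability $O(T_1^2e^{-cL^3})$. □

We use (B.2) for three sequences of weights only, and work on these events whenever we argue pathwise.

**Lemma B.2.** *Let $t\le T_1$ be regular, and let the conditions of Lemma A.1 hold. Put*
$$q_\pm=\frac{\xi_0\pm(\xi_3+\xi_4)y}{v},\qquad\chi=\Phi(q_+)-\Phi(q_-),\qquad K=\frac{\phi(q_+)+\phi(q_-)}{(1-b^2)v}.$$
*Then*
$$\mathrm E_t\Delta B=\Phi(q_+)+\Phi(q_-)-1+\tilde O(t^{-1/2}),\qquad\mathrm E_t\Delta S=\chi+\tilde O(t^{-1/2}),$$
$$\mathrm E_t\Delta R=KR/t+\tilde O(1+|b|/h),\qquad\mathrm E_t\Delta H=\sqrt t\,\big[K\{2h-b(r+r')\}+2y\chi\big]+\tilde O(1).$$
*The formula for $R$ also holds for $R'$.*

*Proof.* We use the following theorem of Bentkus [3]. Suppose a sum of independent centered vectors $X_i\in\mathbb R^d$ has identity covariance. Then on every convex set, its law differs from the standard normal law by at most $Cd^{1/4}\sum_i\mathrm E\|X_i\|^3$.

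Given $\mathcal F_t$ and $Y_{t+1}=k$, the vector $Z$ is a sum of $2t$ independent vectors of norm $O(t^{-1/2})$. Its mean is $k\varepsilon t^{-1/2}(M,M,S,S)^{\mathrm T}$, and its covariance is $\Sigma+O(\varepsilon)$. Also $\varepsilon=\tilde O(t^{-1/2})$. On convex sets, the law of $Z$ is therefore within $\tilde O(t^{-1/2})$ of $\mathcal N(ky\mathbf e,\Sigma)$, where $\mathbf e=(0,0,1,1)^{\mathrm T}$.

The same error bound holds for the expectation of $\hat Y_{t+1}Z_i$. To see this, intersect each decision half-space with $\{\pm Z_i>z\}$ and integrate over $0\le z\le L^2$. The remaining tails are negligible because $|y|\le L^{3/2}$.

Under the normal law,
$$\mathrm E\hat Y_{t+1}=2\Phi(q_k)-1,\qquad\mathrm E(\hat Y_{t+1}Z)=ky\mathbf e\{2\Phi(q_k)-1\}+2\phi(q_k)\Sigma\xi/v.$$
Now average over $k$. The result follows from (A.1), (A.2), $\mathrm E_tZ=0$, $g=\tilde O(t^{-1/2})$ and $K=O(1/h)$. □

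The next lemma follows the process while the working classes are nearly equal. Define
$$\bar H_t=\varepsilon n^2+\frac2{\sqrt\pi}\sum_{u=n}^{t-1}\sqrt u,\qquad\bar h_t=\frac{\bar H_t}{t^{3/2}},\qquad\rho=\frac{|b|+|r|+|r'|}{h},\qquad\tilde S_t=n+\sum_{u=n}^{t-1}\operatorname{erf}(y_u).$$
Then $\bar h_n=\nu n^{1/2-\gamma}$, and for each fixed $a>1$,
$$\bar h_t\asymp\bar h_n+\frac{t-n}t,\qquad\bar h_t=\frac4{3\sqrt\pi}+O\Big(\frac nt\Big),\qquad\sum_{u\ge n}\frac{(u/n)^{-a}}{\bar h_u}=O(nL).\tag{B.3}$$

**Lemma B.3.** *Let $w\in[0,1]$ and $\lambda=\lambda_w$. Let $t_0\in[2n,T]$ be a deterministic integer such that*
$$F:=n^{\gamma/2-3/4}(t_0/n)^\lambda=O(n^{-2\iota})$$
*for some fixed $0<\iota\le(1-\gamma)/2$. Let $\tau$ be the first $t\ge n$ with $h_t<\bar h_t/2$ or $\rho_t>n^{-\iota}$. Then whp:*

(a) *for $n\le t\le\min(\tau,T_1)$, we have $h_t\ge(1-o(1))\bar h_t$, $y_t>0$ and $S_t=(1+o(1))\tilde S_t$;*

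(b) *$\tau>t_0$, and at time $t_0$ we have $h\asymp1$, $\rho=\tilde O(F)$ and $|r|+|r'|\le n^{-1/4}$;*

(c) *if $w=1$, then $|b_{t_0}|\ge F/L$.*

*Proof.* **Step 1 (linearization).** Let $t<\min(\tau,T_1)$. Then $cn^{1/2-\gamma}\le h\le C+L^{3/2}$, so Lemmas A.1 and B.2 apply. Put $\vartheta=\rho^2+t^{-1/2}$. Equations (A.2) and (A.3) give
$$\xi=(r-bh,\ r'-bh,\ h,\ h)^{\mathrm T}+\tilde O(h\vartheta),\qquad v=\sqrt2h\{1+\tilde O(\vartheta)\},$$
$$\xi_0=(w+2h^2)b-h(r+r')+\tilde O(h\vartheta).$$
Thus $q_\pm=\xi_0/v\pm\sqrt2y\{1+\tilde O(\vartheta)\}$, where $\xi_0/v=\tilde O(\rho+t^{-1/2})$. Taylor expansion in Lemma B.2 yields
$$\mathrm E_t\Delta B=\frac{e^{-y^2}}{\sqrt\pi h}\{(w+2h^2)b-h(r+r')\}+\tilde O(\vartheta),\qquad K=\frac{e^{-y^2}+O(n^{-c})}{\sqrt\pi h}.\tag{B.4}$$
For $x>0$, the ratio of $\Phi(a+x)-\Phi(a-x)$ to $2\Phi(x)-1$ lies in $[e^{-a^2/2},1]$. Since $\operatorname{erf}$ is odd and concave on $[0,\infty)$, it follows that
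$$\chi=\{1+O(n^{-c})\}\operatorname{erf}(y),\qquad\mathrm E_t\Delta H=2\sqrt t\Big\{\frac{e^{-y^2}}{\sqrt\pi}+y\operatorname{erf}(y)+O(n^{-c})\Big\}.\tag{B.5}$$
The sums below involve only earlier times, so the resulting estimates also hold at the stopping time.

**Step 2 (the processes $H$ and $S$).** The function $e^{-y^2}/\sqrt\pi+y\operatorname{erf}(y)$ has derivative $\operatorname{erf}(y)$. It is therefore at least $1/\sqrt\pi$, and equals $1/\sqrt\pi+O(y^2)$.

By (B.2), the martingale part of $H_t-H_n$ is at most $L^3\sqrt{t(t-n)}$ in absolute value. On the other hand,
$$\bar H_t\ge c\{\varepsilon n^2+\sqrt t(t-n)\}\ge c(\varepsilon n^2)^{1/2}t^{1/4}(t-n)^{1/2}.$$
For $t\le T_1$, the ratio of these two quantities is $\tilde O(n^{\gamma-1})$. Hence $H_t\ge\{1-O(n^{-c})\}\bar H_t$.

Similarly, $S_t=n+\sum_{u=n}^{t-1}\chi_u+\tilde O(\sqrt T)$. The error is $o(n)$ because $\gamma<1$. Induction using (B.5) gives $y_t>0$ and $S_t=(1+o(1))\tilde S_t$. This proves (a).

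From now on, let $t\le\min(\tau,t_0)$. We have $\tilde S_{u+1}\le\tilde S_u(1+C\varepsilon/\sqrt u)$ for $u<t$, and $t\le T$. Thus $S_t=O(n)$ and $y_t=O(\varepsilon\sqrt n)=O(n^{-c})$. The estimate for $H$ now becomes two-sided:
$$h_t=\{1+O(n^{-c})\}\bar h_t.\tag{B.6}$$

**Step 3 (integrating factors).** Put
$$m_t=\frac1{\sqrt\pi\,t\bar h_t}=\frac{\Delta\bar H_t}{2\bar H_t}.$$
By (B.3), $\sum_{u=n}^Tm_u=O(L)$, $\sum_{u=n}^Tm_u^2=o(1)$, and $2\bar h_u^2m_u=8/(3\pi u)+O(n/u^2)$. Taking logarithms, we obtain
$$\Pi_t:=\prod_{u=n}^{t-1}(1+m_u)\asymp\Big(\frac{\bar h_t}{\bar h_n}\Big)^{1/2}\Big(\frac tn\Big)^{3/4},$$
$$\Gamma_t:=\prod_{u=n}^{t-1}\{1+(w+2\bar h_u^2)m_u\}\asymp\Big(\frac{\bar h_t}{\bar h_n}\Big)^{w/2}\Big(\frac tn\Big)^{1+\lambda}.$$

**Step 4 (the processes $R$ and $R'$).** Before $\min(\tau,t_0)$, Lemma B.2, (B.4) and (B.6) give
$$\mathrm E_t\Delta R=m_tR+O(n^{-c}m_t|R|)+\tilde O(1).$$
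By (B.3), both $\sum_{u=n}^{t-1}\Pi_u^{-1}$ and $(\sum_{u=n}^{t-1}u\Pi_u^{-2})^{1/2}$ are $\tilde O(\bar h_n^{1/2}n(t/n)^{1/4})$. Divide the recursion by $\Pi_{t+1}$ and sum. Applying (B.2) with weights $\Pi_{u+1}^{-1}$, and then Gronwall's inequality, gives
$$R_t/\Pi_t=R_n+O\big(n^{1-c}(t/n)^{1/4}\big).$$
Put $z_t=\{\bar h_t/(\bar h_nt)\}^{1/2}$, so that $t^{-3/2}\Pi_t\asymp n^{-1}z_t(t/n)^{-1/4}$. Then
$$r_t=t^{-3/2}\Pi_tR_n+O(n^{-c}z_t)=O(Lz_t).\tag{B.7}$$
The same holds for $r'$. Since $z_t=O(n^{\gamma/2-3/4})$, we have $|r|+|r'|\le n^{-1/4}$.

**Step 5 (the process $B$).** Substitute (B.6) and (B.7) into (B.4), and note that $t^{-1/2}=O(\bar h_n^{1/2}z_t/\bar h_t)$. Before $\min(\tau,t_0)$, this gives
$$\mathrm E_t\Delta B=(w+2\bar h_t^2)m_tB-\frac{\Pi_t(R_n+R_n')}{\sqrt\pi\,t^{3/2}}+O\big(n^{-c}m_t|B|+n^{-c}z_t/\bar h_t\big).$$
Let $D_t=\sqrt n(\bar h_t/\bar h_n)^{(1-w)/2}$. By (B.3), $D_u\le CD_t$ for $u\le t$. Moreover,
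$$\frac{z_u}{\bar h_u\Gamma_u}\asymp\frac{D_u}{n\bar h_u}\Big(\frac un\Big)^{-3/2-\lambda},\qquad\frac1{\Gamma_u^2}\asymp\frac{\bar h_nD_u^2}{n\bar h_u}\Big(\frac un\Big)^{-2-2\lambda}.$$
Since $\lambda>-1/2$, the sums of these terms over $n\le u<t$ are $O(LD_t)$ and $O(L\bar h_nD_t^2)$, respectively. Arguing as in Step 4, with weights $\Gamma_{u+1}^{-1}$, we obtain
$$B_t/\Gamma_t=B_n-\kappa_t(R_n+R_n')+O(n^{-c}D_t).\tag{B.8}$$
Here
$$\kappa_t=\frac1{\sqrt\pi}\sum_{u=n}^{t-1}\frac{\Pi_u}{u^{3/2}\Gamma_{u+1}}$$
is deterministic. It is $O(D_t/n)$, because its summands are $O(D_un^{-2}(u/n)^{-3/2-\lambda})$.

In particular, $B_t=\tilde O(D_t\Gamma_t)$. Combining this with (B.7) gives
$$\rho_t=\tilde O\big((n\bar h_n\bar h_t)^{-1/2}(t/n)^\lambda\big).$$
This is $\tilde O(n^{\gamma-1})$ for $t\le2n$, and $\tilde O(n^{\gamma/2-3/4}(t/n)^\lambda)$ for $t\ge2n$. In both cases it is $\tilde O(n^{-2\iota})$. Hence neither stopping condition holds at $\min(\tau,t_0)$, and (b) follows.

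**Step 6 (no cancellation).** Let $w=1$. Then $D_t=\sqrt n$, the number $\sqrt n\kappa_{t_0}$ is bounded, and $\sqrt n\,\Gamma_{t_0}/t_0\asymp F$.

Given the classes, $R_n+R_n'=\sum_{i,j}(Y_i+Y_j)x_{ij}$ is a sum of bounded independent terms. On $\{|M_n|\le\sqrt nL\}$, it has mean $o(n)$ and variance $(2+o(1))n^2$. Since $B_n=M_n$ depends only on the classes, the pair $(B_n/\sqrt n,(R_n+R_n')/n)$ converges in law to independent $\mathcal N(0,1)$ and $\mathcal N(0,2)$ variables.

Every subsequential limit of $\{B_n-\kappa_{t_0}(R_n+R_n')\}/\sqrt n$ is therefore normal with variance at least one. Whp this quantity exceeds $L^{-1/2}$ in absolute value, and (B.8) gives (c). □

The last lemma shows that a small working class receives much less than its share of new nodes.

**Lemma B.4.** *Let $w=1$, and fix $A>1$ and $c_1>0$. Suppose that $t\in[n,n^A]$ is regular and that working class $k$ has size $N\le\min(t/4,n^{-c_1}T)$. Put $f=N/t$. For large $n$,*
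$$\mathrm P_t(\hat Y_{t+1}=k)\le\frac{C_0f}{\sqrt{\log(1/f)}},$$
*where $C_0$ depends only on $p$.*

*Proof.* We take $k=-1$; the other case is identical. Put $\ell=\log\{(1-f)/f\}$, so that $\ell\asymp\log(e/f)$ and $\ell\le AL$.

The true classes sum to at most $N$ in absolute value on the small working class, and to at most $N+|M|$ on the large one. Also $\varepsilon\sqrt N=O(n^{-c_1/2})$. Thus (B.1) gives
$$|\hat\pi_{--}-p|\le C\sqrt{\ell/N},\qquad|\hat\pi_{+-}-p|+|\hat\pi_{-+}-p|\le C\sqrt{\ell/t}.$$
Subtracting these three block sums from $G$ gives $|\hat\pi_{++}-p|\le Cf\sqrt{\ell/t}+\tilde O(t^{-1})$. Since $N\ge n/3$, all four estimates are $p+o(1)$.

Condition also on $Y_{t+1}$, and index the $2t$ new link variables as $a_j$. Let $p_j$ be the true success probability of $a_j$. Let $p_j^\pm$ be its fitted probability when the new node is labelled $\pm1$.

Direction and the working class of the other endpoint divide the links into four groups, and $p_j^\pm$ is constant on each. Consider a group of size $m$ in which the $p_j$ have average $\bar p$. The preceding bounds give
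$$\sqrt m|p_j^--p|\le C\sqrt\ell,\qquad\sqrt m|p_j^+-p|\le C\sqrt{f\ell}+n^{-c},\qquad\sqrt m|\bar p-p|\le n^{-c}.$$
Put $u_j=p_j^--p_j^+$ and $\sigma^2=\sum_ju_j^2$. Summing group by group,
$$J:=\sum_j\frac{u_j(p_j-p_j^+)}{p_j^+(1-p_j^+)}\le C\sqrt\ell\,(\sqrt{f\ell}+n^{-c})\le C.$$

The new node can receive label $-1$ only if $X\ge\ell$, where
$$e^X=\prod_j\Big\{1+\frac{u_j(a_j-p_j^+)}{p_j^+(1-p_j^+)}\Big\}$$
is the fitted likelihood ratio. By independence, $\mathrm Ee^X\le e^J\le C$ and $\mathrm Ee^{2X}\le\exp(2J+C_1\sigma^2)$, where $C_1$ depends only on $p$. If $C_1\sigma^2\le\ell/2$, Markov's inequality gives $\mathrm P(X\ge\ell)\le Ce^{-3\ell/2}$, which is enough.

Otherwise $\sigma\ge c\sqrt\ell$, and we use the tilting argument of Bahadur and Ranga Rao [2]. Under $d\mathrm P^*=e^Xd\mathrm P/\mathrm Ee^X$, the links are independent with success probabilities $p+o(1)$. The variable $X$ is affine in the links, with coefficients of order $|u_j|\le1$, so its variance under $\mathrm P^*$ is of order $\sigma^2$. By the Berry–Esseen theorem, $X$ lies in any given unit interval with $\mathrm P^*$-probability at most $C/\sigma$. Hence
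$$\mathrm P(X\ge\ell)=\mathrm Ee^X\cdot\mathrm E^*\{e^{-X}I(X\ge\ell)\}\le Ce^{-\ell}/\sigma\le Cf/\sqrt\ell.\qquad\square$$

## Appendix C Proof of Theorem 2.1

The condition on $\gamma$ is equivalent to $\gamma/2-3/4+(2\gamma-1)\lambda_w<0$. Lemma B.3 therefore applies with $t_0=T$ and a sufficiently small $\iota$.

**Step 1.** We show that $\tau>T_1$. For $T\le t<\min(\tau,T_1)$, we have $c\le h\le C+|y|$. Hence $e^{-y^2}(h+h^{-1})$ and $K$ are bounded. Put $W_t=t(|b|+|r|+|r'|)$. By (B.4) and Lemma B.2,
$$|\mathrm E_t\Delta B|+t^{-1/2}\big(|\mathrm E_t\Delta R|+|\mathrm E_t\Delta R'|\big)\le CW_t/t+\tilde O(t^{-1/2}).$$
Summing and using (B.2), we obtain, up to time $\min(\tau,T_1)$,
$$W_t\le W_T+\tilde O(\sqrt T)+C\sum_{u=T}^{t-1}W_u/u.$$
Since $T_1/T\le L^3$, Gronwall's inequality gives $W_t=\tilde O(W_T+\sqrt T)$. Thus $\rho_t=\tilde O(F+T^{-1/2})=o(n^{-\iota})$. Together with Lemma B.3(a), this shows that $\tau>T_1$.

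**Step 2.** We show that the overlap $S$ grows, by the amplification mechanism of Condon and Karp [6]. For $t\le T_1$, Lemma B.3(a) gives $y_t\ge\tilde S_t/(2TL^{3/2})$. Therefore
$$\Delta\tilde S_t\ge c\min\{1,\ \tilde S_t/(TL^{3/2})\}.$$
It follows that $\tilde S$ reaches $TL^{3/2}$ within $O(TL^{5/2})$ steps, and reaches $TL^2$ within $O(TL^2)$ further steps. This takes $o(T_1)$ steps in total. From then until $T_1$, we have $y_t\ge L^{1/2}/2$ and $\Delta\tilde S_t=1-o(1)$. Hence $S_{T_1}=(1-o(1))T_1$ whp.

**Step 3.** We show that no later error occurs. Let $\delta>0$ be a small constant, and suppose that $t\ge T_1$ is regular with $S_t\ge(1-\delta)t$. At most $\delta t/2$ labels are wrong, so
$$N_l=t\{1/2+O(\delta)\},\qquad\sum_{i\le t:\,\hat Y_i=l}Y_i=t\{l/2+O(\delta)\}.$$
Since $\varepsilon\sqrt t\to\infty$, (B.1) gives $(\hat\pi_{kl}-p)/s=\varepsilon\{kl+O(\delta)\}$.

Consider the sums of the new node's standardized links with working class $l$, in each direction. By Hoeffding's inequality, all four equal $\varepsilon t\{lY_{t+1}/2+O(\delta)\}$, except with conditional probability at most $8\exp(-c\delta^2\varepsilon^2t)$. In that case (A.4) gives
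$$Y_{t+1}(Q_+-Q_-)=\varepsilon^2t\{4+O(\delta)\}+O(1).$$
This is positive when $\delta$ is small enough. The new label is then correct, and $S_{t+1}\ge(1-\delta)(t+1)$.

Summing over the time of the first error, the probability of any error after $T_1$ is at most
$$o(1)+8\sum_{t\ge T_1}\exp(-c\delta^2\varepsilon^2t)=o(1).$$
Finally, $1+4\lambda_w=3w-3+32/(3\pi)$. This equals $32/(3\pi)$ for $w=1$, and is at most $2$ for $w\le5/3-32/(9\pi)$. These facts give the last two assertions. □

## Appendix D Proof of Theorem 2.2

Here $w=1$ and $\lambda=8/(3\pi)-1/4\in(0,1)$. The definition of $\beta$ is equivalent to $\lambda(\beta-1)=3/4-\gamma/2$, and $\beta<2\gamma$ is equivalent to $\gamma>\gamma^*$. Both (i) and (ii) become stronger as $\eta$ decreases, so we may assume that $\eta<2\gamma-\beta$.

Put $\mu=\eta/(3A)$. Choose $\delta\in(0,1/4)$ with $C_0/\sqrt{\log(1/\delta)}\le\mu$, where $C_0$ is the constant in Lemma B.4. Then set
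$$\zeta=\eta/20<1/20,\qquad\eta'=\delta\zeta/60,\qquad t_0=\lfloor n^{\beta-\eta'}\rfloor,\qquad t_1=\lfloor t_0n^{\zeta/3}\rfloor.$$

**Step 1.** Lemma B.3 applies with $F\asymp n^{-\lambda\eta'}$. Whp $\tau>t_0$, so $|b_t|\le h_t\rho_t=\tilde O(n^{-\iota})$ for $t\le t_0$. This proves (i). The lemma also gives, whp at time $t_0$,
$$n^{-\eta'}\le|b|=o(1),\qquad h\asymp1,\qquad|r|+|r'|\le n^{-1/4}.$$
We treat the case $b_{t_0}>0$. The other case follows by exchanging the labels.

**Step 2.** We show that the imbalance is pushed outward even when it is not small. Let $\tau'$ be the first $t\ge t_0$ at which one of the conditions
$$0<b<1-\delta,\qquad h\ge n^{-\zeta},\qquad|r|+|r'|\le n^{-2\zeta}\tag{D.1}$$
fails. For $t\le t_1$, we have $|y|\le\varepsilon\sqrt{t_1}\le n^{-2\zeta}$, and hence $h\le C$. For $t_0\le t<\min(\tau',t_1)$, Lemmas A.1 and B.2 apply, and (A.3) gives
$$q_\pm=\frac{\operatorname{artanh}b}{v}+bv+O(n^{-2\zeta})\ge2\sqrt{b\operatorname{artanh}b}-O(n^{-2\zeta}).$$

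Comparing the planar Gaussian measure of a square with that of its inscribed disc gives $\{2\Phi(x)-1\}^2\ge1-e^{-x^2/2}$. Comparing power series gives $2b\operatorname{artanh}b\ge b^2-\log(1-b^2)$. Hence, for $0<b<1-\delta$,
$$\big\{2\Phi\big(2\sqrt{b\operatorname{artanh}b}\big)-1\big\}^2\ge1-(1-b^2)e^{-b^2}\ge b^2\Big(1+\frac{1-b^2}2\Big)\ge b^2\Big(1+\frac\delta5\Big)^2.$$
Lemma B.2 now yields
$$\mathrm E_t\Delta B\ge(1+\delta/5)B/t-O(n^{-2\zeta}),\tag{D.2}$$
$$\mathrm E_t\Delta H\ge\tfrac32KH/t-O(n^{-2\zeta}\sqrt t),\qquad|\mathrm E_t\Delta R|\le K|R|/t+\tilde O(n^\zeta).\tag{D.3}$$

**Step 3.** We show that $\tau'<t_1$ and $b_{\tau'}\ge1-\delta$. Let $t_0\le t\le\min(\tau',t_1)$. All sums and products in this step run over $t_0\le u<t$.

First put $\tilde H_t=H_{t_0}+\frac32\sum K_uH_u/u$. By (D.3) and (B.2), $H_t\ge\tilde H_t-O(n^{-2\zeta}t^{3/2})$. Since $t^{3/2}\le Cn^{\zeta/2}H_{t_0}$, it follows that $H_t\ge\frac23\tilde H_t$. Consequently,
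$$h_t\ge cn^{-\zeta/2},\qquad\prod(1+K_u/u)\le\tilde H_t/H_{t_0}\le Cn^{\zeta/2}.$$

Next, (D.3), (B.2) and Gronwall's inequality give
$$|r_t|\le Cn^{\zeta/2}\{n^{-1/4}+\tilde O(n^{\zeta-1/2})\}=o(n^{-2\zeta}).$$
The same holds for $r'$. Thus the last two conditions in (D.1) still hold at time $t$.

Finally, put $\tilde B_t=B_{t_0}+(1+\delta/5)\sum B_u/u$. By (D.2) and (B.2), $B_t\ge\tilde B_t-O(n^{-2\zeta}t)$. The error is $o(B_{t_0})$ because $\zeta/3+\eta'<2\zeta$. Hence $B_t\ge(1-o(1))\tilde B_t>0$, and $\tilde B_{u+1}\ge\tilde B_u\{1+(1+\delta/10)/u\}$. Therefore
$$b_t\ge cn^{-\eta'}(t/t_0)^{\delta/10}.$$
At $t=t_1$, the right side is of order $n^{\eta'}$, which contradicts $b\le1$. So $\tau'<t_1$, and the only condition that can fail at $\tau'$ is $b<1-\delta$.

**Step 4.** We show that the collapse persists. Condition on $\mathcal F_{\tau'}$, on the event that $\tau'<t_1$ and $n/3\le N_*\le\delta\tau'/2$, where $N_*=N_-(\tau')$. By Step 3, this event holds whp. Define
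$$\Theta_t=\prod_{u=\tau'}^{t-1}(1+\mu/u)\le\min\{t/\tau',\ 2(t/\tau')^\mu\}.$$
Stop at the first $t\ge\tau'$ at which $N_-(t)>2N_*\Theta_t$, or $t$ is not regular, or $t=\lfloor n^A\rfloor$.

For $t\le n^A$, the inequality $N_-(t)\le2N_*\Theta_t$ implies
$$N_-(t)\le\delta t,\qquad N_-(t)\le t_1n^{\mu A}\le n^{\beta+\eta}\le n^{-c}T.\tag{D.4}$$
Before stopping, Lemma B.4 therefore gives $\mathrm E_t\Delta N_-\le\mu N_-(t)/t$. The stopped process $N_-(t)/\Theta_t$ is thus a supermartingale. The conditional variance of each increment is at most
$$\frac{\mu N_-(t)}{t\,\Theta_{t+1}^2}\le2N_*\big(\Theta_t^{-1}-\Theta_{t+1}^{-1}\big),$$
and these bounds sum to at most $2N_*$. By Kolmogorov's maximal inequality for the martingale part, the stopped process exceeds $2N_*$ with probability at most $2/N_*\le6/n$.

All times are regular whp, so (D.4) holds whp at $t=\lfloor n^A\rfloor$. This proves (ii).

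For any fixed $A>\beta$, apply (ii) with $\eta<\min(A-\beta,\beta-1)$. Whp all but $o(n^A)$ of the first $n^A$ nodes carry the same working label. Their true classes are asymptotically balanced, so the proportion of errors tends to $1/2$. □
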